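# Paying as You Go Can Cost a Polynomial Factor: Separating Privacy Odometers from Filters on Query Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy filter enforces a budget fixed in advance, while a privacy odometer reports a running bound with no budget. Rogers, Roth, Ullman and Vadhan separated the two as methods of accounting, by a factor of at most $\sqrt{\log\log n}$ that vanishes once $\delta\le 1/n$. We ask how far apart they can be when the queries are fixed and each side may choose its own mechanisms. Under pure differential privacy the gap is at most 4. Under approximate differential privacy it can be polynomial.

For $\exp(-n^{0.99})\le\delta\le n^{-1.01}$ and a small constant error probability, we construct two queries on which every odometer with failure probability $1.99\delta$ must overstate the filter budget by a factor $\Omega(\sqrt{n/\log(1/\delta)})$. For budgets in $[1/n,1]$, a constant factor needs failure probability $\Theta(\delta\log n)$ in the worst case. The main ingredient is a query that can be answered with $(O(1/n),\delta)$-differential privacy, but not with $(\varepsilon,0.99\delta)$-differential privacy unless $\varepsilon=\Omega(1/\log(1/\delta))$. Our queries are specially built search problems over a very large finite universe.

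## 1 Introduction

A guarantee of *differential privacy* [DMNS06] has two parameters: a bound $\varepsilon$ on the privacy loss, and a failure probability $\delta$. An analyst rarely knows at the outset how much of either she will need. Rogers, Roth, Ullman and Vadhan [RRUV16] proposed two ways to serve her. A *privacy filter* is given a budget and ends the interaction before the budget runs out. A *privacy odometer* is given only $\delta$, and displays a bound on the loss incurred so far.

They showed that on datasets of size $n$, an odometer must replace the term $\log(1/\delta)$ of advanced composition by $\log(\log(n)/\delta)$. They also noted that this makes no asymptotic difference in the usual regime $\delta\ll1/n$. Later work improved the constants [WRRW23] and gave Rényi versions [FZ21, Léc21]. It also introduced weaker definitions of odometers, based on truncating the interaction, to which this lower bound does not apply [Léc21, HST+23]. One might conclude that there is little to gain from knowing the budget.

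These results concern accounting for mechanisms that someone has already chosen. But a curator who knows the budget can also use it to decide *which* mechanisms to run. Suppose that a query admits two kinds of answer, and that $\rho$ is large.

> **Example.**
> Query 1 can be answered at cost $(\varepsilon,\delta)$, or at cost $(\rho\varepsilon/2,0)$.
> The analyst may now stop.
> Query 2 can be answered at cost $(\varepsilon,\delta)$.

With budget $(\varepsilon,\delta)$, the curator spends $\delta$ on the first query and halts. With budget $(\rho\varepsilon,\delta)$, it saves $\delta$ for the second query and answers both. A curator with no budget faces a rent-or-buy dilemma. It must apparently lose a factor of about $\rho$ in $\varepsilon$, or a factor of 2 in $\delta$.

For familiar queries the dilemma is illusory, because halving a small $\delta$ is cheap. For example, the cost of releasing marginals grows only as $\sqrt{\log(1/\delta)}$ [SU17]. In this paper we construct queries for which the dilemma is real, against all mechanisms and even when $\delta$ is cryptographically small.

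### 1.1 Our Results

Fix a list of queries, each to be answered correctly except with a small constant probability. The *price* of the $j$th query is a budget $p_j$ with which some filter answers the first $j$ queries, with failure probability $\delta$. An odometer has *overhead* $C$ if it answers the queries and reads at most $Cp_j$ in round $j$. In this summary, $\exp(-n^{0.99})\le\delta\le n^{-1.01}$ and prices lie in $[1/n,1]$.

1. **A polynomial separation** (Theorem 6.1, Corollary 6.2). For every fixed $k\ge1$, there are $k+1$ queries on which failure probability $(k+0.99)\delta$ forces overhead $\Omega\big((n/\log(1/\delta))^{1/(k+1)}\big)$. On these queries the bound is tight up to a constant. On every list of queries, failure probability $k\delta$ allows overhead $O(n^{1/k})$.

2. **The cost of small overhead** (Corollary 6.2). For $4\le C\le n^{0.001}$, the failure probability needed for overhead $C$ is $\Theta(\delta\log n/\log C)$ in the worst case.

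3. **A strict hierarchy in $\delta$** (Theorem 5.1). Some query can be answered with parameters $(O(1/n),\delta)$, while parameters $(\varepsilon,0.99\delta)$ require $\varepsilon=\Omega(1/\log(1/\delta))$. If $\delta$ is inverse polynomial, some query can be answered with $(n^{-0.99},\delta)$, while $(\varepsilon,0.99\delta)$ requires $\varepsilon=\Omega(1)$.

The odometer lower bounds allow arbitrary stateful mechanisms. They use only analysts who stop at a fixed time, and they hold under a weak notion of validity. The upper bounds satisfy the stronger point-wise definitions of [RRUV16]. A factor of $\log n$ in a negligible $\delta$ is affordable. What we show is that replacing it by a constant can cost a polynomial factor in $\varepsilon$.

The closest recent separations address other comparisons. Regehr et al. [RHL+26] compare filters with non-adaptive composition. Taylor, Vippathalla and Coon [TVC26] find unbounded gaps between filters that see different information, and likewise between odometers. We know of no earlier mechanism-independent separation of odometers from filters.

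The third result is related to the work of Bun et al. [BGH+23]. For statistical tasks with finitely many outcomes, they obtain logarithmic dependence on $1/\delta$ after roughly squaring the sample size. Corollary 5.4 shows that when $\varepsilon$ is polynomially small, the dependence can be linear, up to a logarithm, over a polynomially long range.

Our construction imitates the algorithm that publishes one of about $1/\delta$ secret bits, chosen at random. The privacy of that algorithm comes entirely from $\delta$, but it needs $1/\delta$ people to hold the bits. We store the bits among $n\ll1/\delta$ people so that any bit can be flipped by changing $t=O(\log(1/\delta))$ rows. This gives the lower bound. The difficulty is to find a decoder for which one row affects only about $1/t$ of a bit in total, even on corrupted datasets. We obtain one by making the set of codewords look locally like a tree. We make no claim of computational efficiency.

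## 2 Privacy Preliminaries

All distributions are discrete and all logarithms are natural. We write $d(x,x')$ for the Hamming distance between datasets $x,x'\in\mathcal X^n$, and call them *neighbors* if $d(x,x')\le1$. When the algorithm is understood, $P_x$ is its output distribution on $x$, and $\mathtt{Loss}(v)=\log(P_x[v]/P_{x'}[v])$.

**Definition 2.1** ([DMNS06, DKM+06]; see [RRUV16]). An algorithm is *$(\varepsilon,\delta)$-differentially private* (DP) if $P_x[S]\le e^\varepsilon P_{x'}[S]+\delta$ for all neighbors $x,x'$ and all sets $S$. It is *$(\varepsilon,\delta)$-point-wise private* if $P_x[|\mathtt{Loss}|>\varepsilon]\le\delta$ for all neighbors $x,x'$.

Point-wise privacy implies DP with the same parameters, and the losses of independent runs add. We use group privacy in a form that concerns a single event. It follows by induction along a path of neighbors.

**Lemma 2.2** (Group Privacy). *Fix a set $S$ and $\tau\ge0$. If $P_x[S]\le e^\tau P_{x'}[S]+\delta$ for all neighbors, then $P_x[S]\le e^{t\tau}(P_{x'}[S]+t\delta)$ whenever $d(x,x')\le t$.*

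**Lemma 2.3** (Geometric Mechanism [GRS09]). *Let $Z$ be integer-valued with $\Pr[Z=z]\propto e^{-\eta|z|}$. Adding $Z$ to a count is $(\eta,0)$-point-wise private, and $\Pr[|Z|\ge\alpha]\le2e^{-\eta\alpha}$ for every integer $\alpha\ge1$.*

## 3 Answering Queries with an Unknown Budget

### 3.1 Definitions

A *query* assigns to each dataset a set of *acceptable* answers. A *workload* is a public list of queries $q_1,\dots,q_K$. A *curator* is a randomized, possibly stateful algorithm that holds the dataset. In round $j$ it sends a message that includes an answer to $q_j$. After each round the analyst decides whether to stop. Her *view* consists of her coins and the messages she received. Accuracy is always measured against the analyst who never stops.

**Definition 3.1** (Filter Curator). A *filter curator with budget $(\varepsilon_g,\delta)$* is a curator that may halt, and for which the view of every analyst is $(\varepsilon_g,\delta)$-point-wise private.

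Prices $0<p_1\le\dots\le p_K$ are *$(\delta,\beta)$-achievable* if for every $j$ there is a filter curator with budget $(p_j,\delta)$ that, on every dataset, answers each of $q_1,\dots,q_j$ acceptably with probability at least $1-\beta$.

**Definition 3.2** (Odometer Curator). An *odometer curator* includes a *reading* $\tau_j$ in its $j$th message. It is *$\delta'$-valid* if, for every analyst and all neighbors $x,x'$, with probability at least $1-\delta'$ over the view $v$ on input $x$, the last reading in $v$ is at least $|\mathtt{Loss}(v)|$.

It has *overhead $C$ at error $\beta$* if, for every dataset and every $j$, with probability at least $1-\beta$ the $j$th answer is acceptable and $\tau_j\le Cp_j$.

Any rule for choosing private mechanisms, combined with any valid odometer of [RRUV16], is a valid odometer curator. Our lower bound needs less than validity.

**Definition 3.3** (Weak Validity). An odometer curator is *weakly $\delta'$-valid* if
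$$P_x[S]\le e^\tau P_{x'}[S]+\delta'$$
for all neighbors $x,x'$, all $j$, all $\tau\ge0$, and all sets $S$ of $j$-round transcripts with $\tau_j\le\tau$.

Validity implies weak validity: take the analyst who stops after round $j$, and split $S$ according to whether the loss exceeds the reading. Weak validity is modeled on the truncation definitions of [Léc21, HST+23]. It also holds whenever the readings are fixed numbers and, for each $j$, the first $j$ messages are $(\tau_j,\delta')$-DP.

### 3.2 A Basic Odometer

The standard doubling trick gives our benchmark.

**Theorem 3.4.** *Suppose that prices in $[p_{\min},p_{\max}]$ are $(\delta,\beta)$-achievable. Let $k\ge1$ be an integer and $\rho=\max\{2,(p_{\max}/p_{\min})^{1/k}\}$. Then some $k\delta$-valid odometer curator has overhead $2\rho$ at error $\beta$.*

*Proof.* Assign round $j$ to the least phase $i\ge1$ with $p_j\le p_{\min}\rho^i$. Then $i\le k$ and $p_j\ge p_{\min}\rho^{i-1}$. When a nonempty phase begins, take the filter curator for its last query, run it to completion with fresh coins, and publish the transcript. Answer the queries of the phase from this transcript, with reading $2p_{\min}\rho^i\le2\rho p_j$.

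The loss of a view is the sum of the losses of the transcripts published in it. Imagine sampling all the transcripts in advance. Except with probability $k\delta$, each has absolute loss within its budget. In that case the absolute loss during phase $i$ is at most $p_{\min}(\rho+\dots+\rho^i)\le2p_{\min}\rho^i$. ∎

When $\delta=0$ we may take $k$ as large as we like, so overhead 4 is always possible.

## 4 A Locally Tree-Like Encoding

We use two classical results.

**Theorem 4.1** (Local Lemma [EL75]; see [AS16]). *Consider finitely many events $B$, each determined by a subset of a family of independent variables. Write $B\sim B'$ if $B\neq B'$ and their subsets intersect. Suppose that weights $w_B\in[0,1)$ satisfy $\Pr[B]\le w_B\prod_{B'\sim B}(1-w_{B'})$ for every $B$. Then with positive probability none of the events occurs.*

**Theorem 4.2** (Helly Property). *Finitely many pairwise intersecting subtrees of a tree have a common vertex.*

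We will encode a $K\times M$ table of bits. For $g\in\Sigma=[M]^K$, let $\chi_g$ be the table with ones exactly at $(1,g_1),\dots,(K,g_K)$.

**Lemma 4.3** (Encoding). *Let $h\ge4$, $u\ge1$, $M\ge2$ and $K\ge1$ be integers. Put $t=hu$, $s=(h-2)u$ and $D=M^K$. Suppose that*
$$0<\theta\le\frac1{9h^2},\qquad \theta^{u/2}\le\frac1{16D},\qquad \theta n\ge8t.$$
*Then there are finite nonempty sets $\mathcal X_0$ and $\Omega$, an injection $\mathrm{Enc}:\Omega\to\mathcal X_0^n$, a map $y:\Omega\to\{0,1\}^{K\times M}$, and permutations $(\pi_g)_{g\in\Sigma}$ of $\Omega$ such that*

(i) *$y(\pi_g\omega)=y(\omega)\oplus\chi_g$ and $d(\mathrm{Enc}(\pi_g\omega),\mathrm{Enc}(\omega))\le t$.*

*Call the datasets $\mathrm{Enc}(\omega)$ codewords, and let $\mathcal N$ be the set of datasets within distance $T=\theta n/(128h)$ of a codeword. There is also a map $f:\mathcal N\to\{0,\dots,s\}^{K\times M}$ such that*

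(ii) *$f(\mathrm{Enc}(\omega))=s\cdot y(\omega)$;*

(iii) *$\sum_m|f(x)_{j,m}-f(x')_{j,m}|\le1$ for all neighbors $x,x'\in\mathcal N$ and all $j$.*

The proof combines four known ideas:

- a permutation construction of graphs of large girth (see [Big88]);
- labeling paths by the local lemma, as in nonrepetitive coloring [AGHR02];
- the $\mathbb Z_2$-homology cover, used in [AGŠ12] to embed graphs of large girth;
- extending a Lipschitz map one point at a time, as in [AP56].

*Proof.* Let $L=\lfloor\theta n/t\rfloor$, so that $\theta n/2\le Lt\le\theta n$.

**Step 1: a graph of large girth.** Let $W$ be the set of words over $\Sigma$ of length at most $L$ in which consecutive letters differ. For $g\in\Sigma$, define an involution $\sigma_g$ of $W$ as follows. If a word ends in $g$, delete that letter. Otherwise append $g$ if the length is less than $L$, and do nothing if it equals $L$. Permutations act on the right.

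Let $\Gamma$ be the subgroup of $\mathrm{Sym}(W)\times\mathbb Z_2^{K\times M}$ generated by the $D$ distinct involutions $\hat g=(\sigma_g,\chi_g)$. Let $G=(\Gamma,E)$ be the $D$-regular graph with edges $\{v,v\hat g\}$. A cycle of length at most $L$ would spell a nonempty word of $W$ whose product is the identity. But that product sends the empty word to the word itself. Hence $G$ has girth greater than $L$.

**Step 2: assigning rows to edges.** We find sets $I_e\subseteq[n]$ of size at most $t$ such that every simple path $Q$ in $G$ with $1\le\ell\le L$ edges satisfies
$$\Big|\bigcup_{e\in Q}I_e\Big|\ge(h-1)u\ell.\tag{1}$$

Form each $I_e$ from $t$ independent uniform draws. If (1) fails, then at least $u\ell$ of the $hu\ell$ draws along $Q$ repeat an earlier draw along $Q$. Given the earlier draws, each draw is a repeat with probability at most $Lt/n\le\theta$. So (1) fails with probability at most
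$$\binom{hu\ell}{u\ell}\theta^{u\ell}\le(3h\theta)^{u\ell}\le\theta^{u\ell/2}\le(16D)^{-\ell}.$$

Give this event weight $(8D)^{-\ell}$. An edge lies on at most $\ell D^{\ell-1}$ paths of length $\ell$, so the paths through it have total weight at most $\sum_\ell \ell\,8^{-\ell}<1/2$. The product of $1-w$ over those paths is therefore at least $1/2$. For a path of length $\ell$, the right side of the condition in Theorem 4.1 is then at least $(8D)^{-\ell}2^{-\ell}$. So the required sets exist.

**Step 3: the code.** For $z\subseteq E$, let $\partial z$ be the set of vertices of odd degree in $z$. Put $\mathcal X_0=2^E$ and
$$\Omega=\{(v,z):v\in\Gamma,\ z\subseteq E,\ \partial z=\{\mathrm{id}\}\triangle\{v\}\},\qquad \mathrm{Enc}(v,z)_i=\{e\in z:i\in I_e\}.$$
Let $y(v,z)$ be the second component of $v$. Let $\pi_g(v,z)=(v\hat g,z\triangle\{e\})$, where $e=\{v,v\hat g\}$. This is an involution of $\Omega$ that changes only the rows in $I_e$, so (i) holds.

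Let $H$ be the graph on $\Omega$ that joins each $\omega$ to every $\pi_g\omega$. A cycle in $H$ projects to a closed non-backtracking walk of the same length in $G$. So $H$ also has girth greater than $L$. We claim that
$$d(\mathrm{Enc}(\omega),\mathrm{Enc}(\omega'))\ge(h-1)u\cdot\min\{d_H(\omega,\omega'),L\}.\tag{2}$$

Write $\omega=(v,z)$ and $\omega'=(v',z')$. The left side equals $|\bigcup_{e\in z\triangle z'}I_e|$. There are three cases.

- If $z\triangle z'$ is empty, then $\omega=\omega'$.
- If it contains a cycle, then it contains a path with $L$ edges, and (1) applies.
- Otherwise it is a nonempty forest with at most two vertices of odd degree, hence a single path from $v$ to $v'$. Following this path leads from $\omega$ to $\omega'$ in $H$, so its length is at least $d_H(\omega,\omega')$. Apply (1) to the path, or to its first $L$ edges if it is longer.

This proves (2). In particular, $\mathrm{Enc}$ is injective.

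**Step 4: the decoder.** Obtain $H^*$ by subdividing each edge of $H$ into $s$ edges, and write $d_*$ for its graph distance. Put $R=4hT=\theta n/32\ge1$. Since $s\ge t/2\ge2$, the girth of $H^*$ is at least $s(L+1)\ge8R+2$. So every ball of radius $3R$ in $H^*$ induces a tree.

Suppose that two codewords are at distance $\Delta\le3R$. Since $3R<Lt/2\le(h-1)uL$, inequality (2) gives
$$d_*(\omega,\omega')=s\,d_H(\omega,\omega')\le\frac{h-2}{h-1}\,\Delta\le\Big(1-\frac1h\Big)\Delta.\tag{3}$$

Let $U\subseteq\mathcal N$ contain all codewords. Call a map $\varphi$ from $U$ to the vertices of $H^*$ *good* if $\varphi(\mathrm{Enc}(\omega))=\omega$ for all $\omega$, and
$$d_*(\varphi(x),\varphi(x'))\le d(x,x')\tag{4}$$
for all $x,x'\in U$ with $d(x,x')\le R$. By (3), a good map exists when $U$ is the set of codewords.

A good map automatically satisfies (4) when $\Delta=d(x,x')$ lies in $(R,2R]$. To see this, choose codewords within distance $T\le R$ of $x$ and of $x'$. They are at distance at most $\Delta+2T\le3R$ from each other. Hence
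$$d_*(\varphi(x),\varphi(x'))\le2T+\Big(1-\frac1h\Big)(\Delta+2T)\le\Delta-\frac Rh+4T=\Delta.$$

Now let $\varphi$ be good and let $x\in\mathcal N\setminus U$. For each $x'\in U$ with $d(x,x')\le R$, consider the ball in $H^*$ with center $\varphi(x')$ and integer radius $d(x,x')$. Any two of these balls intersect, because (4) holds up to distance $2R$ and $d$ satisfies the triangle inequality. There is at least one ball, because $x\in\mathcal N$. All the balls lie within distance $3R$ of its center, so they are subtrees of one tree.

By Theorem 4.2 the balls share a vertex. Taking it as $\varphi(x)$ gives a good map on $U\cup\{x\}$. Repeating this, we obtain a good map on $\mathcal N$.

Finally, extend $\omega\mapsto s\cdot y(\omega)$ linearly along each subdivided edge, and let $f(x)$ be its value at $\varphi(x)$. This gives (ii). By (i), the values at adjacent vertices of $H^*$ differ by $\pm1$ in one entry for each $j$. By (4), neighbors in $\mathcal N$ map to equal or adjacent vertices. This gives (iii). ∎

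## 5 A Strict Hierarchy in $\delta$

For a slack parameter $\gamma\in(0,1)$, define the constants
$$h=\lceil20/\gamma\rceil,\qquad\beta=1/h,\qquad c=2^{-14}h^{-4}.$$
We have not tried to optimize them. Call $(n,K,\varepsilon,\delta)$ *admissible* if
$$\varepsilon n\ge\frac1c,\qquad0<\delta\le\frac c{Kn},\qquad\varepsilon\Lambda\le1,\qquad\text{where }\ \Lambda=1+\frac{K\log(1/\delta)}{\log(\varepsilon n)}.$$

**Theorem 5.1.** *For every $\gamma\in(0,1)$ and all admissible $(n,K,\varepsilon,\delta)$, there are $K$ queries on datasets of size $n$ over a finite universe with the following properties.*

1. *Each query has an $(\varepsilon,\delta)$-point-wise private algorithm that, on every dataset, answers it acceptably with probability at least $1-\beta$.*
2. *No $(c/\Lambda,(1-\gamma)K\delta)$-DP algorithm outputs answers to all $K$ queries such that, on every dataset, each answer is acceptable with probability at least $1-2\beta$.*

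The third result of the introduction is the case $K=1$ and $\gamma=0.01$. The choice $\varepsilon=1/(cn)$ gives $\Lambda=O(\log(1/\delta))$. The choice $\varepsilon=n^{-0.99}$ gives $\Lambda=O(1)$ when $\delta$ is inverse polynomial.

To define the queries, we apply Lemma 4.3 with
$$\theta=\frac{128h\log h}{\varepsilon n},\qquad u=\lceil4\Lambda\rceil,\qquad M=\Big\lceil\frac1{s\delta}\Big\rceil.$$
Its hypotheses hold for the following reasons.

- We have $128h\log h\le c^{-1/2}\le(\varepsilon n)^{1/2}$. So $\theta\le(\varepsilon n)^{-1/2}\le1/(128h^2)$.
- We have $t\le5h\Lambda$ and $\theta n\ge128h/\varepsilon\ge128h\Lambda\ge8t$. In particular $s\le t\le n$.
- Since $s\ge2$ and $s\delta\le c$, we have $2\le M\le1/\delta$. So $\theta^{u/2}\le(\varepsilon n)^{-\Lambda}=\delta^K/(\varepsilon n)\le1/(16D)$.

With these choices, $T=(\log h)/\varepsilon$.

A *guess for $j$* is a pair $(m,b)\in[M]\times\{0,1\}$. On the codeword $\mathrm{Enc}(\omega)$, it is *correct* if $b=y(\omega)_{j,m}$. The $j$th *guessing query* accepts the correct guesses for $j$ on codewords, and accepts all guesses on other datasets. We answer it as follows.

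> **Algorithm 1:** $\mathtt{Reveal}_j(x)$
>
> 1. Let $\lambda=\max\{0,\log h-\varepsilon r(x)\}$, where $r(x)$ is the distance from $x$ to the nearest codeword.
> 2. Draw $m\in[M]$ and $\ell\in[s]$ uniformly and independently.
> 3. Let $b_0=1$ if $x\in\mathcal N$ and $f(x)_{j,m}\ge\ell$. Otherwise let $b_0=0$.
> 4. Let $b=b_0$ with probability $e^\lambda/(1+e^\lambda)$. Otherwise let $b=1-b_0$.
> 5. Output the guess $(m,b)$, together with $\ell$.

**Lemma 5.2.** *$\mathtt{Reveal}_j$ is $(\varepsilon,\delta)$-point-wise private. On a codeword, its guess is correct with probability at least $1-\beta$.*

*Proof.* On a codeword, $b_0$ is correct by (ii), and it is flipped with probability $1/(1+h)$.

Now fix neighbors $x,x'$. Their values of $\lambda$ differ by at most $\varepsilon$. The logarithms of $e^\lambda/(1+e^\lambda)$ and $1/(1+e^\lambda)$ are 1-Lipschitz in $\lambda$. So the absolute loss is at most $\varepsilon$ for every $(m,\ell)$ on which the two datasets give the same $b_0$.

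If either dataset lies outside $\mathcal N$, then its $\lambda$ is zero and its $b_0$ has no effect on the output. The same bound then holds for every $(m,\ell)$. If both lie in $\mathcal N$, then by (iii) they disagree on $b_0$ for at most one pair $(m,\ell)$. That pair is drawn with probability $1/(Ms)\le\delta$. ∎

We state the lower bound in a form that will also apply to odometers.

**Lemma 5.3** (Direct Sum). *Consider an algorithm on $\mathcal X_0^n$ whose output designates at most one guess for each $j$. Let $\mathcal F$ be a set of outputs and let $0\le\tau\le c/\Lambda$. Suppose that $P_x[S]\le e^\tau P_{x'}[S]+\delta'$ for all neighbors and all $S\subseteq\mathcal F$. Suppose also that on every codeword and for every $j$:*

(a) *with probability at least $1-6\beta$, the output lies in $\mathcal F$ and has a correct guess for $j$;*

(b) *with probability at most $2\beta$, the output has an incorrect guess for $j$.*

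*Then $\delta'>(1-\gamma)K\delta$.*

*Proof.* Write $P_\omega$ for $P_{\mathrm{Enc}(\omega)}$. Let $S(\omega,g)$ be the set of outputs in $\mathcal F$ whose guess for $j$ is $(g_j,y(\omega)_{j,g_j})$ for at least one $j$. By (i) and Lemma 2.2,
$$P_\omega[S(\omega,g)]\le e^{t\tau}\big(P_{\pi_g\omega}[S(\omega,g)]+t\delta'\big).\tag{5}$$
We average this over independent uniform $\omega\in\Omega$ and $g\in[M]^K$.

On the left, the output is independent of $g$. An output in $\mathcal F$ with $a$ correct guesses lies in $S(\omega,g)$ with probability at least $a/M-K^2/M^2$ over $g$, by inclusion–exclusion. Also $K/M\le Ks\delta\le c\le\beta$. By (a), the average of the left side is at least $(1-7\beta)K/M$.

On the right, $\omega'=\pi_g\omega$ is uniform and independent of $g$, because each $\pi_g$ is a permutation. By (i), an output in $S(\omega,g)$ has, for some $j$, a guess that names $g_j$ and is incorrect for $\omega'$. By (b) and a union bound, the average of $P_{\omega'}[S(\omega,g)]$ is at most $2\beta K/M$.

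Since $t\tau\le5hc\le\beta$, inequality (5) now gives
$$Mt\delta'\ge\big((1-\beta)(1-7\beta)-2\beta\big)K\ge(1-10\beta)K.$$
On the other hand,
$$Mt\delta\le\frac ts+t\delta\le\frac1{1-2\beta}+\beta\le1+4\beta.$$
Hence $\delta'\ge(1-14\beta)K\delta>(1-\gamma)K\delta$. ∎

*Proof of Theorem 5.1.* Use the $K$ guessing queries. Part 1 is Lemma 5.2. Part 2 is Lemma 5.3, with $\mathcal F$ the set of all outputs. ∎

The hierarchy has a counterpart for independent samples. A *statistical task* consists of a family of populations and a set of acceptable outputs for each population.

**Corollary 5.4.** *Let $\gamma=1/2$ and let $(n,1,\varepsilon,\delta)$ be admissible. There is a finite statistical task for which the following hold, at error probability $2\beta$.*

1. *Some $(2\varepsilon,4\delta)$-DP algorithm solves it from $\lceil n\log(n/\beta)\rceil$ samples.*
2. *For $1\le A\le1/(\varepsilon\Lambda)$, every $(2\varepsilon,\delta/A)$-DP algorithm needs more than $cAn/8$ samples.*

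*Proof.* Let $\mu_x$ be uniform on $\{(i,x_i):i\in[n]\}$. Given samples from $\mu_x$ for a codeword $x$, the task is to output a correct guess.

For part 1, fill row $i$ from the first sample labeled $i$, or with a default value if there is none. Then run $\mathtt{Reveal}_1$. Every label appears with probability at least $1-\beta$. Changing one sample changes at most two rows. So the algorithm is $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP, and $\varepsilon\le1$.

For part 2, suppose that $N\le cAn/8$ samples suffice. On input $x\in\mathcal X_0^n$, run the algorithm on $N$ draws from $\mu_x$. We bound the privacy of this procedure by a hybrid argument (compare [KV18]).

Fix neighbors $x,x'$ and an event, and switch the draws from $\mu_x$ to $\mu_{x'}$ one at a time. Let $\psi(w)$ be the probability of the event when the draw being switched equals $w$. Then $\max\psi\le e^{2\varepsilon}\min\psi+\delta/A$. So one switch changes the probability by at most
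$$\frac{\max\psi-\min\psi}n\le\frac{8\varepsilon\min\psi+\delta/A}n.$$
Thus the procedure is $\big(8\varepsilon N/n,\ e^{8\varepsilon N/n}N\delta/(An)\big)$-DP. It is therefore $(c/\Lambda,\delta/2)$-DP, contradicting Theorem 5.1. ∎

## 6 Lower Bounds for Privacy Odometers

We now realize the example from the introduction, with any number of rounds.

**Theorem 6.1.** *Let $\gamma\in(0,1)$, with $\beta$ and $c$ as in Section 5. Let $K\ge2$, let $(n,K,\varepsilon,\delta)$ be admissible, and let $\rho\ge2$ satisfy $\varepsilon\rho^K\Lambda\le1$. There is a workload of $K$ queries on datasets of size $n$ over a finite universe such that:*

1. *the prices $p_j=\varepsilon\rho^{j-1}$ are $(\delta,\beta)$-achievable;*
2. *every weakly $\delta'$-valid odometer curator with overhead $c\rho$ at error $\beta$ has $\delta'>(1-\gamma)K\delta$.*

For these prices, Theorem 3.4 gives overhead $2\rho$ with failure probability $(K-1)\delta$. So for fixed $K$ and small $\gamma$, even granting almost one more $\delta$ improves on doubling by only a constant factor.

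*Proof.* Let $\mathcal X=\mathcal X_0\times\{0,1\}$, and call the extra bit of each row its *flag*. The guessing queries ignore the flags. For $j<K$, put
$$\eta_j=\frac{p_{j+1}}4,\qquad\alpha_j=\Big\lceil\frac{\log(2h)}{\eta_j}\Big\rceil.$$
Since $\eta_j\le1$ and $p_j\ge1/(cn)$, we have
$$2\alpha_j\le\frac{16\log(2h)}{\rho p_j}\le n.\tag{6}$$

An answer to $q_j$ is either a guess or an integer. A guess is acceptable if the $j$th guessing query accepts it. An integer is acceptable if $j<K$ and it differs from the number of flagged rows by less than $\alpha_j$.

*The filters.* With budget $p_j$, answer each $q_i$ with $i<j$ by the geometric mechanism with parameter $\eta_i$. Answer $q_j$ by $\mathtt{Reveal}_j$, and then halt. By Lemmas 2.3 and 5.2, each answer is acceptable with probability at least $1-\beta$. Except with probability $\delta$, every prefix of the transcript has absolute loss at most
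$$\varepsilon+\frac14\sum_{i=2}^jp_i\le p_j.$$
For $j=1$ this is an equality. For $j\ge2$, each of the two terms is at most $p_j/2$.

*The lower bound.* Suppose that a weakly $\delta'$-valid curator has overhead $c\rho$ at error $\beta$, and that $\delta'\le(1-\gamma)K\delta$. Then $n\delta'\le c\le\beta$. Let $x$ be a codeword with all flags zero. We first show that on $x$, the curator must usually guess in each round.

Fix $j<K$. Let $S$ be the set of $j$-round transcripts in which $\tau_j\le c\rho p_j$ and the $j$th answer is an integer of absolute value less than $\alpha_j$. Obtain $x'$ from $x$ by setting $2\alpha_j$ flags, which is possible by (6). These integers are unacceptable on $x'$, so $P_{x'}[S]\le\beta$. By (6) again,
$$2\alpha_j\cdot c\rho p_j\le16c\log(2h)\le\log2.$$
Weak validity and Lemma 2.2 therefore give
$$P_x[S]\le2(\beta+n\delta')\le4\beta.$$

With probability at least $1-\beta$, the $j$th answer on $x$ is acceptable and $\tau_j\le c\rho p_j$. Outside $S$, such an answer must be a correct guess. So the $j$th answer is a correct guess with probability at least $1-5\beta$. The same holds for $j=K$, where no integer is acceptable.

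Now regard the full transcript, with all flags fixed to zero, as the output of an algorithm on $\mathcal X_0^n$. Let $\mathcal F$ be the set of transcripts whose last reading is at most
$$\tau=c\rho p_K=c\varepsilon\rho^K\le c/\Lambda.$$
This set has probability at least $1-\beta$, so hypothesis (a) of Lemma 5.3 holds. Hypothesis (b) holds because incorrect guesses are unacceptable. Weak validity supplies the privacy hypothesis. The lemma gives $\delta'>(1-\gamma)K\delta$, a contradiction. ∎

The filter curators in this proof use only stateless mechanisms and basic composition. Their whole advantage is that they know in which round to spend $\delta$.

**Corollary 6.2.** *Let $n$ be sufficiently large and let $\exp(-n^{0.99})\le\delta\le n^{-1.01}$. Consider workloads with $(\delta,\beta)$-achievable prices in $[1/n,1]$, and measure overhead at error $\beta$.*

1. *Fix an integer $k\ge1$ and $\zeta\in(0,1)$, independently of $n$. For a constant $\beta=\beta(k,\zeta)>0$, there is a workload on which every weakly $(k+1-\zeta)\delta$-valid odometer curator has overhead*
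$$\Omega_{k,\zeta}\Big(\big(n/\log(1/\delta)\big)^{1/(k+1)}\Big).$$
*Every workload has a $k\delta$-valid odometer curator with overhead $O(n^{1/k})$.*

2. *Let $\beta=1/40$ and $4\le C\le n^{0.001}$. There is a workload on which every weakly $\delta'$-valid odometer curator with overhead $C$ has $\delta'=\Omega(\delta\log n/\log C)$. Every workload has an $O(\delta\log n/\log C)$-valid odometer curator with overhead $C$.*

*Proof.* The upper bounds follow from Theorem 3.4, taking $k=\lceil\log n/\log(C/2)\rceil$ in part 2. For the lower bounds we apply Theorem 6.1 with $\varepsilon=1/(cn)$, so that $\Lambda\le2K\log(1/\delta)$. In both parts $K=O(\log n)$, so $\delta\le c/(Kn)$ for large $n$.

For part 1, take $K=k+1$, $\gamma=\zeta/K$ and $\rho=(\varepsilon\Lambda)^{-1/K}$. Then $(1-\gamma)K=k+1-\zeta$, and $\rho=\Omega\big((n/\log(1/\delta))^{1/K}\big)$ tends to infinity.

For part 2, take $\gamma=1/2$, $\rho=C/c$ and $K=\lfloor0.005\log n/\log\rho\rfloor$. For large $n$ we have $K\ge2$ and $\varepsilon\rho^K\Lambda=O(n^{-0.005}\log n)\le1$. The theorem gives $\delta'>K\delta/2$. ∎

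Two questions remain open. First, over the whole price range $[1/n,1]$, part 1 leaves a gap between the exponents $1/(k+1)$ and $1/k$. The gap arises because Lemma 5.3 needs the last reading to stay below $c/\Lambda$. Second, our universe is enormous, and we do not know whether a polynomial separation is possible with rows of $\mathrm{poly}(n)$ bits.
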